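\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{Reachable sets and the number of arcs for analytic sweeping systems with strongly convex velocity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controlled sweeping systems with real analytic data, whose trajectories stay in a compact region. The moving set has a smooth boundary and the velocity sets are convex bodies of positive curvature. We assume that the largest available outward speed, relative to the boundary, has only nondegenerate zeros. We prove that the reachability relation is subanalytic, and that there is a number $N$ such that any two points joined by a trajectory are joined by one with at most $N$ analytic arcs. Hence every solvable Mayer problem for the system has a solution with at most $N$ arcs, whatever the cost and the end point constraints. No normality or inward pointing condition is needed. An example shows that subanalyticity can be lost when nondegeneracy fails at a single point.
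\end{abstract}

\noindent{\bf Keywords:} Sweeping systems, optimal control, reachable sets, junction conditions, subanalytic sets.

\section{Introduction}

A sweeping process, in the sense of Moreau \cite{Mo77}, describes a point kept inside a moving set by a normal reaction. Its controlled version is
\begin{equation}\label{SP}
\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\qquad u(t)\in U .
\end{equation}
De Pinho, Ferreira and Smirnov derived a Maximum Principle for \eqref{SP} by exponential penalization in \cite{PFS19}, and extended it to moving sets and end point constraints in \cite{PFS21}. Necessary conditions are now available for nonsmooth sets, coupled systems and free end times; see \cite{HePa22,PFS23,ChZe24,BBR26,CMNP26}.

These conditions do not determine the structure of a solution. Their adjoint equation contains a signed measure carried by an unknown closed set of contact times. Moreover, the first example in \cite{PFS21} shows that the conditions of that paper may hold for every admissible process. That example is solved by hand, and its solution has three arcs: it meets the boundary of a moving disc, pushes against it, and leaves it with a jump of the velocity. At a later instant the disc starts to expand faster than the system can follow. The example raises the question of whether a bounded number of such arcs always suffices.

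In this paper we answer the question for analytic systems with strongly convex velocity sets. We consider the problem
$$
(P)\left\{
\begin{array}{l}
\mbox{Minimize }\ \phi(x(T))\\[1mm]
\mbox{over processes $(x,u)$ satisfying \eqref{SP} a.e.\ in $[0,T]$ and}\\[1mm]
\hspace{8mm}(x(0),x(T))\in C_0\times C_T,
\end{array}\right.
$$
where $C(t)=\{x:\psi(t,x)\le 0\}$ has a smooth boundary and trajectories stay in a compact region. We impose one further condition. It concerns only the points where the boundary recedes exactly as fast as the system can follow, and it requires the difference of the two speeds to vanish transversally there. We prove that a fixed number of analytic arcs is enough to join any two points that can be joined at all, and that the reachability relation is subanalytic (Theorem \ref{main}). The bound does not depend on $\phi$ or on $C_T$. For subanalytic costs and targets, the value function and the minimum time function (studied in \cite{CoPa16}) are therefore analytic on each cell of a finite partition. Without the transversality condition subanalyticity can fail (Example \ref{ex2}). We do not treat corners, or lower dimensional velocity sets such as the segments in the examples of \cite{PFS21}.

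For systems without a reaction, bounds on the number of arcs and subanalyticity go back to \cite{Br78,Su79,Ta81}. We borrow from Sussmann \cite{Su79} the use of a Noetherian chain of Lie derivatives. The closest result we know in the presence of a boundary is that of Albrecht and Berg \cite{AlBe91}: a Euclidean geodesic of finite length around an analytic obstacle has finitely many switch points. For general state constraints, finiteness of the junctions is commonly a hypothesis, as in \cite{BoHe09}. In those problems the boundary is only an obstacle. In \eqref{SP} the reaction can be useful, and this makes the problem nonconvex at every scale. We show that the distance to the boundary almost minimizes a one dimensional functional of the type studied by Alt and Caffarelli \cite{AlCa81}, with a weight that may vanish. We then count the arcs by a blow-up argument.

\section{Preliminaries}

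This section fixes the notation and the assumptions, and reduces the question to trajectories that start and end on the boundary.
\medskip

\noindent{\bf Notation}

A \emph{point} is a pair $(t,x)$. We write $b^+=\max\{b,0\}$, and $|J|$ for the length of an interval. A variable used as a subscript denotes a partial derivative. The letter $c$ denotes positive constants that do not depend on the trajectory. Analytic means real analytic.

Subanalytic means globally subanalytic, which for bounded sets is the usual notion. We use the following facts \cite{DrMi96}. The restriction of an analytic map to a compact subanalytic set is subanalytic. Sets defined from subanalytic sets by Boolean operations and quantifiers over real variables are subanalytic. Subanalytic families of nonempty sets have subanalytic selections. A subanalytic function is analytic on each cell of a finite cylindrical partition of its domain. The germ of $s\mapsto s^\nu$ at $0+$ is subanalytic only for rational $\nu$.
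\medskip

Put $F(t,x)=f(t,x,U)$ and $H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle$.

\begin{definition}
A \emph{trajectory} is an absolutely continuous solution of $\dot x\in F(t,x)-N_{C(t)}(x)$ on a compact subinterval of $[0,T]$. It is an \emph{analytic arc} if its graph is the image of a compact interval under an analytic map.
\end{definition}

By Filippov's lemma, trajectories are exactly the state components of processes of \eqref{SP}.
\medskip

\noindent{\bf Assumptions on the data of $\mathbf{(P)}$}

The data are defined on an open set $\mathcal O\subset\R\times\R^n$, with $n\ge2$.
\begin{itemize}
\item[A1:] The function $\psi$ is analytic, and $\nabla_x\psi\ne0$ on the \emph{wall} $\Sigma=\{(t,x): t\in[0,T],\ \psi(t,x)=0\}$.
\item[A2:] The set $U$ is compact, $f$ is continuous and $F(t,x)$ is convex. For $p\neq0$, the function $H$ is analytic and $H_{pp}$ has rank $n-1$.
\item[A3:] The functions
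$$
\alpha=\psi_t+H(t,x,\nabla_x\psi),\qquad
\dot\alpha=\alpha_t+\langle\nabla_x\alpha,H_p(t,x,\nabla_x\psi)\rangle
$$
have no common zero on $\Sigma$.
\item[A4:] There is a compact subanalytic subset $K$ of the graph of $C$, containing $\{0\}\times C_0$, such that all trajectories starting in $K$ stay in one compact subset of $\mathcal O$.
\end{itemize}

Assumption A2 says that $F(t,x)$ is a convex body with analytic, positively curved boundary, onto which $H_p(t,x,\cdot)$ maps the unit sphere bijectively. It holds for $f=f_0(t,x)+f_1(t,x)u$ when $U$ is a ball, $f_0,f_1$ are analytic and the matrix $f_1$ is invertible. The function $\alpha$ measures the largest outward speed relative to the wall. Multiplying $\psi$ by a positive analytic function does not affect A3. If the graph of $C$ is compact, as in \cite{PFS21}, then A4 holds with $K$ equal to this graph.

Since $\frac{d}{dt}\psi(t,x(t))=0$ almost everywhere on the set of contact times, the reaction is bounded on compact subsets of $\mathcal O$. Trajectories in such a set are therefore uniformly Lipschitz. By the convexity of $F$, their uniform limits are trajectories.

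Near a point of $\Sigma$ we use analytic coordinates $x=(y,z)\in\R\times\R^{n-1}$, depending on $t$, where $y=-\psi$ and the components of $z$ are first integrals of $\nabla_x\psi$. Velocities change by an invertible affine map, so A2 is preserved, and we keep the letters $F$ and $H$. With $v=(\omega,\zeta)$ and $p=(q,r)$, the system becomes
\begin{equation}\label{chart}
\dot y=\omega+\xi,\quad \dot z=\zeta,\quad (\omega,\zeta)\in F(t,y,z),\quad y\ge0,\quad \xi\ge0,\quad \xi y=0 .
\end{equation}
Note that $|\omega|=|\dot y|+\xi$ a.e. The form \eqref{chart} is preserved by changes $z\mapsto z'(t,z)$. The component $\omega$ ranges over $[-\alpha,\beta]$, where $\beta=H(t,x,(1,0))>-\alpha$. The two extreme values are attained only at
$$
v^-=H_p(t,x,(-1,0)),\qquad v^+=H_p(t,x,(1,0)).
$$

To obtain subanalyticity we must also keep track of where the arcs come from.

\begin{definition}
A class of curves is \emph{tame} if there are an integer $N$ and finitely many triples $(X,\pi,Q)$ with the following property. In each triple, $X$ is an analytic vector field and $\pi$ is an analytic map into $\R^{1+n}$, both defined near the compact set $Q$. Every curve of the class consists of at most $N$ pieces, and the graph of each piece is, for one of the triples, the image under $\pi$ of an integral curve of $X$ in $Q$ of duration at most $1$.
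\end{definition}

Finite unions and concatenations of tame classes are tame. If $G(t,x)$ is a family of compact convex sets whose support function $h$ is analytic for $p\ne0$, an \emph{extremal} of $G$ is the $x$-component of a solution of $\dot x=h_p$, $\dot p=-h_x$ with $p\neq0$. By homogeneity, the extremals in a compact set form a tame class.

\begin{lemma}\label{free}
Let $G$ be as above and let $v^0$ be an analytic selection of $G$. In a small neighbourhood of any given point, two points joined by a solution of $\dot x\in G(t,x)$ are joined by an extremal followed by an integral curve of $v^0$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the integral curve of $v^0$ through the final point. Among the solutions from the initial point, take one that meets $\gamma$ at the least possible time. The set $G$ is parametrized, analytically in $(t,x)$, by
\begin{equation}\label{param}
\lambda h_p(t,x,e)+(1-\lambda)h_p(t,x,e'),\qquad \lambda\in[0,1],\quad |e|=|e'|=1 .
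\end{equation}
Unless the chosen solution has zero duration, Pontryagin's principle for minimum time problems (see \cite{Vi00}) gives a nowhere vanishing adjoint arc $p$. The maximization condition gives $\dot x=h_p$. The Pontryagin function is at most $h$, with equality along the solution, so the adjoint equation is $\dot p=-h_x$.
\end{proof}

\begin{lemma}\label{reduce}
There are $\delta>0$ and a tame class of trajectories with the following property. Let $a_0$ be reachable from $K$, and let it be joined to $a_1$ by a trajectory of duration at most $\delta$. Then either a member of the class joins $a_0$ to $a_1$, or there are $a_0',a_1'\in\Sigma$ such that members of the class join $a_0$ to $a_0'$ and $a_1'$ to $a_1$, and some trajectory joins $a_0'$ to $a_1'$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and put $v^0=H_p(\cdot,\cdot,e)$. Follow the integral curve $\gamma$ of $v^0$ backwards from $a_1$ until it first meets $\Sigma$ or reaches the time of $a_0$. Let $(\tau,\gamma(\tau))$ be the earliest point of this curve that is reachable from $a_0$. If it is the first point of the curve, then it lies on $\Sigma$ or equals $a_0$.

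Otherwise it lies off the wall. Take a trajectory from $a_0$ to this point, and let $s<\tau$ be its last contact time, or its initial time if there is no contact. For $s'\in(s,\tau)$, its restriction to $[s',\tau]$ is locally time optimal for the system $\dot x\in F$ and the target $\gamma$. As in Lemma \ref{free}, it is an extremal. Normalizing $|p(\tau)|=1$ and letting $s'\downarrow s$, we get an extremal on $[s,\tau]$.

Thus $a_1$ is reached by two such arcs, either from $a_0$ or from a point $a_1'\in\Sigma$ reachable from $a_0$. In the second case we repeat the argument for the pair $a_0,a_1'$ with time reversed: we follow $v^0$ forwards from $a_0$ and take the latest point from which $a_1'$ is reachable. This is legitimate because the argument only varies arcs that lie off the wall.
\end{proof}

\section{Auxiliary Family of Minimum Time Problems}\label{sec:aux}

In this section we work near a point of $\Sigma$ where $\alpha>0$ and $\beta>0$. At such a point $F$ has an interior element $(0,\zeta^0)$. Replacing $z$ by $z-t\zeta^0$, we may assume that $0\in{\rm int}\,F$ nearby. The system can then stay at rest. So, to join two points of the wall, it suffices to reach the final position in minimum time and to wait there.

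Let $x=(y,z)$ be such a minimum time trajectory on $I=[t_0,t_1]$, with $t_0<t_1$ and $y(t_0)=y(t_1)=0$. Fix $v$ and $\xi$ as in \eqref{chart}. Put $Z=\{t\in I:y(t)=0\}$, and call the components of $I\setminus Z$ \emph{excursions}. We take the neighbourhood small. Then $|I|$ is small, and the comparison curves below, whose speeds are uniformly bounded, stay in the chart.

Let $\Gamma(t,x,\cdot)$ be the gauge of $F(t,x)$, and put $L=\Gamma^2/2$. Since $L$ is the Legendre transform of $H^2/2$, it is analytic for $v\ne0$ and $L_{vv}$ is bounded and uniformly positive definite. By homogeneity, $\Gamma$, $\Gamma_t$ and the first derivatives of $L$ are Lipschitz on bounded sets. Define
$$
\mu(t)=\exp\Big(-\int_{t_0}^t\Gamma_t(s,x(s),v(s))\,ds\Big).
$$

\begin{lemma}\label{compare}
We have $\Gamma(t,x,v)=1$ a.e. Let $\tilde x=(\tilde y,\tilde z)$ be Lipschitz on $I$, with the same end points as $x$. Suppose that $\tilde y\ge0$, $\tilde\xi\ge0$, $\tilde\xi\tilde y=0$, and that $\tilde v=(\dot{\tilde y}-\tilde\xi,\dot{\tilde z})$ is bounded by a fixed constant. Then
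\begin{equation}\label{K1}
\int_I\mu\,\big(L(t,\tilde x,\tilde v)-L(t,x,v)\big)\,dt\ge-cD^2,\qquad
D=\int_I\big(|\dot{\tilde x}-\dot x|+|\tilde\xi-\xi|\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $\dot\sigma=\Gamma(\sigma,\tilde x,\tilde v)+\varepsilon$ with $\sigma(t_0)=t_0$. For $\varepsilon>0$ the curve $\tilde x\circ\sigma^{-1}$ solves \eqref{chart}, so $\sigma(t_1)\ge t_1$. By continuity this also holds for $\varepsilon=0$, which we now assume. Take first $(\tilde x,\tilde\xi)=(x,\xi)$. If $\Gamma(t,x,v)<1$ on a set of positive measure, comparison for scalar equations gives $\sigma(t_1)<t_1$. This proves the first claim.

In general, $e=\sigma-t$ is $O(D)$ by Gronwall's inequality, and
$$
\dot e=\Gamma(t,\tilde x,\tilde v)-1+\Gamma_t(t,x,v)\,e+O(D^2+D|\tilde v-v|).
$$
Hence $0\le\mu(t_1)e(t_1)=\int_I\mu\,(\Gamma(t,\tilde x,\tilde v)-1)\,dt+O(D^2)$. It remains to use $\Gamma-1\le L-\frac12$.
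\end{proof}

Put $(q,r)=\mu L_v(t,x,v)$. The right side of \eqref{K1} does not affect first variations. Varying $z$, then $y$ inside an excursion, and then $\xi$ on $Z$, we find that $r$ is Lipschitz and that
\begin{equation}\label{EL}
\dot r=\mu L_z\ \mbox{ on }I,\qquad \dot q=\mu L_y\ \mbox{ on excursions},\qquad q\le0,\ \ q\xi=0\ \mbox{ a.e.\ on }Z .
\end{equation}
Euler's identity gives $q\omega+\langle r,\zeta\rangle=\mu$. The product $q\omega$ vanishes a.e.\ on $Z$ and at the highest point of each excursion. So $|r|\geq 1/c$ at some time, and, since $|I|$ is small, $|r|$ is bounded away from zero on $I$. Therefore
$$
w=(t,\mu,z,r)
$$
stays in a fixed compact set on which $\mu>0$ and $r\neq0$.

We now eliminate the tangential velocity by Routh's reduction. Set
$$
R(w,y,\omega)=\min_\zeta\,\{\mu L(t,y,z,\omega,\zeta)-\langle r,\zeta\rangle\}.
$$
For $r\neq0$, the function $R$ and the minimizer $\zeta(w,y,\omega)$ are analytic, and $1/c\le R_{\omega\omega}\le c$. Along the trajectory we have $\dot z=\zeta(w,y,\omega)$, $q=R_\omega$ and $\mu L_y=R_y$. Define the analytic function $b(w)$ by $R_\omega(w,0,-b(w))=0$. Then \eqref{EL} yields
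\begin{equation}\label{sys}
\dot w=W(w,y,\omega)\ \mbox{ on }I,\qquad
\ddot y=-\tilde g(w,y,\dot y)\ \mbox{ on excursions},\qquad
\xi=b(w)^+\ \mbox{ a.e.\ on }Z,
\end{equation}
where
$$
W=(1,-\mu\Gamma_t,\zeta,\mu L_z),\qquad
\tilde g=\frac{R_{\omega w}W+R_{\omega y}\,\omega-R_y}{R_{\omega\omega}}
$$
are analytic functions of $(w,y,\omega)$. We put $g(w)=\tilde g(w,0,0)$.

\begin{lemma}\label{scalar}
Let $\tilde y,\tilde\xi$ be as in Lemma \ref{compare}, and put $\tilde\omega=\dot{\tilde y}-\tilde\xi$. With $w=w(t)$ taken along the optimal trajectory,
\begin{equation}\label{K2}
\int_I\big(R(w,\tilde y,\tilde\omega)-R(w,y,\omega)\big)\,dt\ge-\frac{cD^2}{|I|},\qquad
D=\int_I\big(|\dot{\tilde y}-\dot y|+|\tilde\xi-\xi|\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=\int_I(\zeta(w,\tilde y,\tilde\omega)-\dot z)\,dt=O(D)$. Define $\tilde z$ by $\tilde z(t_0)=z(t_0)$ and $\dot{\tilde z}=\zeta(w,\tilde y,\tilde\omega)-\Delta/|I|$. Then $\tilde z(t_1)=z(t_1)$ and $\int_I|\dot{\tilde z}-\dot z|\,dt=O(D)$. By \eqref{EL},
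$$
\mu L(t,\tilde y,\tilde z,\tilde v)=\mu L(t,\tilde y,z,\tilde v)+\langle\dot r,\tilde z-z\rangle+O(D^2+D|\tilde v-v|).
$$
By the definition of $R$,
$$
\mu L(t,\tilde y,z,\tilde v)-\langle r,\dot{\tilde z}\rangle=R(w,\tilde y,\tilde\omega)+O(|\Delta|^2/|I|^2),\qquad
\mu L(t,x,v)-\langle r,\dot z\rangle=R(w,y,\omega).
$$
Insert these relations in \eqref{K1} and integrate $\langle\dot r,\tilde z-z\rangle$ by parts.
\end{proof}

The next lemma is the junction condition. It corresponds to the free boundary condition of \cite{AlCa81}.

\begin{lemma}\label{junction}
Let $\bar t\in{\rm int}\,I$ be an end of an excursion, and let $s$ be the limit of $\dot y$ at $\bar t$ from within the excursion. Write $\bar R(\omega)=R(w(\bar t),0,\omega)$ and $b=b(w(\bar t))$. Then
$$
\bar R(s)-s\bar R'(s)=\bar R(-b^+).
$$
Consequently,
\begin{equation}\label{slope}
b^+/c\le|s|\le c\,b^+,\qquad |s|=b^++O\big((b^+)^2\big).
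\end{equation}
\end{lemma}

\begin{proof}
We treat a left end, so that $s\geq0$; a right end is symmetric. Put $\Theta(\omega)=\bar R(\omega)-\omega\bar R'(\omega)$ and $\kappa=\bar R(-b^+)-\Theta(s)$. We change $y$ on an interval of length $O(h)$ around $\bar t$, taking $\tilde\xi=b(w)^+$ where $\tilde y=0$. Freeze the coefficients in \eqref{K2}, and subtract $\Theta(s)+\bar R'(s)\dot y$, whose integral depends only on the end values. We see that $y$ minimizes, up to an error $o(h)$, the integral of the function equal to $\kappa$ where $y=0$ and to
$$
E(\dot y)=\bar R(\dot y)-\bar R(s)-\bar R'(s)(\dot y-s)
$$
where $y>0$. Here $E(\omega)$ is comparable to $(\omega-s)^2$. The cost of $y$ on $[\bar t,\bar t+h]$ is $o(h)$. Fix a small $\varepsilon>0$ and let $h\downarrow0$.

Suppose that $\kappa<0$. Take $\tilde y=0$ on $[\bar t,\bar t+\varepsilon h]$ and $\tilde y$ affine on $[\bar t+\varepsilon h,\bar t+h]$. Its cost is $(\kappa\varepsilon+O(\varepsilon^2))h+o(h)$, a contradiction.

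Suppose that $\kappa>0$. Since $\Theta(0)=\bar R(0)\ge\bar R(-b^+)$, we have $s>0$. For a small $\eta>0$ the integrand is at least $\eta(s/2-\dot y)$, both on $Z$ and off $Z$. The integral of $\dot y$ over $[\bar t-\varepsilon h,\bar t]$ is nonpositive, so the cost of $y$ there is at least $\eta s\varepsilon h/2$. The affine interpolant on $[\bar t-\varepsilon h,\bar t+h]$ has slope $s+O(\varepsilon)+o(1)$ and costs $O(\varepsilon^2)h+o(h)$. This is again a contradiction.

Thus $\kappa=0$. Since $\bar R(-b^+)=\Theta(-b^+)$ and $\Theta'(\omega)=-\omega\bar R''(\omega)$, we get
$\int_0^s\omega\bar R''\,d\omega=\int_0^{-b^+}\omega\bar R''\,d\omega$, and \eqref{slope} follows.
\end{proof}

Let $J\subset{\rm int}\,I$ be an interval with ends in $Z$. Integrate \eqref{sys} over each excursion in $J$, and use \eqref{slope} and $\tilde g=g+O(y+|\dot y|)$. As $|J|$ is small, we obtain
\begin{equation}\label{est}
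\sup_J\,(y+|\omega|)\le c\Big(\max_{J\cap Z}b^++|J|\max_J|g|\Big).
\end{equation}
If $J\subset Z$, the term with $g$ can be omitted.
\medskip

We now prepare the count of the arcs. Consider a sequence of minimum time trajectories, with intervals $I_k$ and contact sets $Z_k$. We pass to subsequences freely. Suppose that we are given finite sets $S_k\subset Z_k\cap{\rm int}\,I_k$ of \emph{marks}, with $\#S_k\to\infty$. By the pigeonhole principle we may keep only a block of consecutive marks, still of unbounded size, so that
\begin{equation}\label{small}
{\rm diam}\,S_k=o(|I_k|).
\end{equation}
We may also assume that $w\to w^*$ uniformly on the convex hull ${\rm co}\,S_k$. A sequence of intervals $J_k\subset{\rm co}\,S_k$, defined along a subsequence, is \emph{rich} if their ends lie in $Z_k$ and $\#(J_k\cap S_k)\to\infty$.

Let $b_j$ and $g_j$ be the $j$-th Lie derivatives of $b$ and $g$ along $W(\cdot,0,0)$, and put $g_{-1}=0$. The ring of analytic germs at $w^*$ is Noetherian. So for some $\nu\geq1$, the germ $b_{\nu+1}$ lies in the ideal generated by $b_0,\dots,b_\nu$, and $g_\nu$ lies in the ideal generated by $g_0,\dots,g_{\nu-1}$. We shall use three settings.
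\begin{itemize}
\item[(I)] The marks are the ends of a collection of excursions. We put $\chi_j=(b_j,g_{j-1})$.
\item[(II)] The marks are as in (I), and $b\le0$ on $Z_k\cap{\rm co}\,S_k$. We put $\chi_j=(0,g_{j-1})$.
\item[(III)] We have ${\rm co}\,S_k\subset Z_k$, and the marks are boundary points of $\{t:b(w(t))>0\}$. We put $\chi_j=(b_j,0)$.
\end{itemize}
For a rich sequence $J_k$, set
$$
\ell=|J_k|,\qquad \Lambda=\max_{t\in J_k}\ \max_{0\le j\le\nu}\ \ell^j|\chi_j(w(t))| .
$$
In each setting \eqref{est} gives $y+|\omega|=O(\Lambda)$ on $J_k$. Also $\Lambda>0$, because $J_k$ contains an excursion in settings (I) and (II), and a time with $b>0$ in setting (III). Therefore
$$
\frac{d}{dt}b_j=b_{j+1}+O(\Lambda),\qquad \frac{d}{dt}g_j=g_{j+1}+O(\Lambda)\qquad(j\geq0).
$$

Map $J_k$ affinely onto $[0,1]$, with variable $\tau$. The functions $\ell^j\chi_j/\Lambda$, $j\le\nu$, are bounded and uniformly Lipschitz in $\tau$, and $\ell^{\nu+1}\chi_{\nu+1}/\Lambda=O(\ell)$ by the choice of $\nu$. Along a subsequence they converge uniformly to
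$$
\Pi_0=(b_\infty,0),\qquad \Pi_j=\big(b_\infty^{(j)},g_\infty^{(j-1)}\big)\quad(1\le j\le\nu),
$$
where $b_\infty$ and $g_\infty$ are polynomials, not both zero. We call $(b_\infty,g_\infty)$ a \emph{blow-up} of $J_k$. Its \emph{degree} is the largest $j$ with $\Pi_j\not\equiv0$. In setting (II) we have $b_\infty=0$, and in setting (III) we have $g_\infty=0$. In settings (I) and (II), the function $Y=y/(\ell\Lambda)$ of $\tau$ satisfies
\begin{equation}\label{Y}
Y'=\dot y/\Lambda,\qquad Y''=-g_\infty+o(1)\quad\mbox{uniformly on the excursions.}
\end{equation}

\begin{lemma}\label{select}
In each setting there are a rich sequence $J_k^0$, an integer $d\ge0$ and a pair $(A,B)\ne(0,0)$, with $B=0$ if $d=0$, such that every rich sequence $J_k\subset J_k^0$ has a blow-up equal to a positive multiple of
\begin{equation}\label{mono}
\big(A(\tau-s)^d,\ B(\tau-s)^{d-1}\big).
\end{equation}
Here $s\in[0,1]$ depends on $J_k$, and a block of unboundedly many rescaled marks converges to $s$.
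\end{lemma}

\begin{proof}
Choose a rich sequence $J_k^0$, of lengths $\ell_0$, converging to a blow-up of the least possible degree $d$. Let $A$ be the coefficient of $\tau^d$ in $b_\infty$, and $B$ that of $\tau^{d-1}$ in $g_\infty$. The limit $\Pi_d$ is a nonzero constant. Hence the direction of $\chi_d$ converges uniformly on $J_k^0$, and $\ell_0^{\,j-d}|\chi_j|=o(|\chi_d|)$ there for $j>d$. It follows that a blow-up of a rich sequence $J_k\subset J^0_k$ has degree at most $d$. By minimality its degree is $d$, and its pair of leading coefficients is a positive multiple of $(A,B)$.

By the pigeonhole principle, there is a rich sequence $J_k'\subset J_k$ of lengths $\ell'=o(\ell)$. We may assume that its rescaled images converge to a point $s$. Suppose that the blow-up of $J_k$ has $\Pi_i(s)\neq0$ for some $i<d$. Then, on $J_k'$ and for $j>i$,
$$
(\ell')^j|\chi_j|=O\big((\ell'/\ell)^{j-i}\big)\,(\ell')^i|\chi_i| .
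$$
So $J_k'$ has a blow-up of degree at most $i$, against the choice of $d$. Thus $\Pi_i(s)=0$ for all $i<d$, which gives \eqref{mono}.
\end{proof}

\begin{lemma}\label{end}
In setting (I), let $J_k$ and $s$ be as in Lemma \ref{select}. If $s<1$ and each $J_k$ ends at the right end of an excursion, then $A<0$. If $s>0$ and each $J_k$ begins at the left end of an excursion, then $(-1)^dA<0$.
\end{lemma}

\begin{proof}
We prove the first statement. The second follows in the same way, with $\tau$ replaced by $1-\tau$. We absorb the positive multiple into $(A,B)$ and assume that $A\ge0$.

Let $(\rho_k,1)$ be the rescaled last excursion, with $\rho_k\to\rho$. Since marks are contact times, $\rho\ge s$. We have $Y'(\rho_k+)\ge0\ge Y'(1-)$, so the mean of $Y''$ over this excursion is nonpositive. By \eqref{Y}, this excludes $B<0$. If $B=0$, then $A>0$ and \eqref{slope} keeps $Y'(1-)$ away from zero, while $Y''\to0$. This is also impossible.

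Hence $B>0$ and $d\ge1$. In particular $\Lambda=O(\ell)\to0$. By \eqref{slope},
\begin{equation}\label{bern}
|Y'|=b_\infty^++o(1)\quad\mbox{at the ends of all excursions in }J_k .
\end{equation}

\emph{The case $A>0$.} Then $\rho<1$, since $Y''$ is bounded. Put $a=\rho-s$ and $a'=1-s$. On $[\rho,1]$ the limit of $Y'$ is $\frac Bd\,(\lambda-(\tau-s)^d)$ for some constant $\lambda$. By \eqref{bern},
$$
\tfrac Bd(\lambda-a^d)=Aa^d,\qquad \tfrac Bd(\lambda-a'^d)=-Aa'^d .
$$
Eliminating $A$, we get
$$
\lambda=\frac{2a^da'^d}{a^d+a'^d}\le(aa')^{d/2}.
$$
On the other hand, $Y'$ has zero integral over the excursion. By Jensen's inequality,
$$
\lambda=\frac1{a'-a}\int_a^{a'}\theta^d\,d\theta\ge\Big(\frac{a+a'}2\Big)^d>(aa')^{d/2},
$$
a contradiction.

\emph{The case $A=0$.} Now $b=o(\Lambda)$ and $\xi=o(\Lambda)$ on $J_k$. Fix $s'\in(s,1)$. An excursion meeting $[s',1]$ lies in $[s-o(1),1]$. On it $Y''\le o(1)$, and $Y'=o(1)$ at both ends. Hence $\omega=o(\Lambda)$ and $y=o(\ell\Lambda)$ for $\tau\in[s',1]$.

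Since $g_\infty>0$ on $[s',1]$, there is a $C^1$ function $\varphi$ on this interval, positive inside and zero at the ends, such that
$$
\mathcal E=\int_{s'}^1\big(\tfrac12\varphi'^2-g_\infty\varphi\big)\,d\tau<0 .
$$
On the corresponding time interval take $\tilde y=y+\ell\Lambda\varphi$ and $\tilde\xi=0$, so that $\tilde\omega=\omega+\xi+\Lambda\varphi'$. Leave $y$ and $\xi$ unchanged elsewhere. Let the superscript $0$ denote values at $(w,0,0)$. For $y=O(\ell\Lambda)$ and $\omega=O(\Lambda)$,
$$
R(w,y,\omega)=R^0+R^0_y\,y+R^0_\omega\,\omega+\tfrac12R^0_{\omega\omega}\,\omega^2+o(\Lambda^2).
$$
Here $R^0_\omega=O(|b|)$, so $R_\omega^0\,\xi=o(\Lambda^2)$. By the definition of $g$, we have $\frac{d}{dt}R^0_\omega-R^0_y=R^0_{\omega\omega}\,g+O(\Lambda)$. After an integration by parts, the left side of \eqref{K2} therefore equals
$$
\ell\Lambda^2\big(R_{\omega\omega}(w^*,0,0)\,\mathcal E+o(1)\big).
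$$
But $D=O(\ell\Lambda)$, so by \eqref{small} the right side of \eqref{K2} is $o(\ell\Lambda^2)$. This contradicts $\mathcal E<0$.
\end{proof}

We close the section with the bound on the number of arcs.

\begin{proposition}\label{count}
Near a point of $\Sigma$ where $\alpha>0$ and $\beta>0$, the minimum time trajectories considered above form a tame class.
\end{proposition}

\begin{proof}
First, setting (II) cannot occur. In that setting Lemma \ref{select} has $A=0$ and $B\ne0$. Take a rich sequence $J_k\subset J_k^0$ that begins and ends with an excursion. Suppose that $s<1$. By \eqref{slope}, $Y'$ vanishes at both ends of the last excursion $(\rho_k,1)$, where $\rho_k\to\rho\geq s$. By \eqref{Y}, the mean of $g_\infty$ over $[\rho,1]$ is zero, the mean being $g_\infty(1)$ if $\rho=1$. This contradicts \eqref{mono}. If $s=1$, we use the first excursion instead.

Suppose now that the number of excursions is not bounded. This includes the case of a single trajectory with infinitely many. We are then in setting (I), and we apply Lemma \ref{select}. Divide the marks in $J_k^0$ into three consecutive blocks of unbounded size. For large $k$ the convex hull of each block contains an excursion. It also contains a contact time with $b>0$, since setting (II) cannot occur.

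Choose the right end of $J_k$ in the hull of the third block. It is a contact time with $b>0$ if $A<0$, and the right end of an excursion otherwise. Choose the left end in the hull of the first block. It is a contact time with $b>0$ if $(-1)^dA<0$, and the left end of an excursion otherwise. The sequence $J_k$ is rich. Suppose that $s<1$. If $A<0$, then $b_\infty(1)<0$, although $b>0$ at the right end. If $A\ge0$, we contradict Lemma \ref{end}. If $s=1$, the left end gives the same contradictions. So the number of excursions is bounded, and hence so is the number of components of $Z$.

Next suppose that the number of boundary points of $\{t:b(w(t))>0\}$ inside a component of $Z$ is not bounded. This is setting (III), where $B=0$ and $A\neq0$. Take a rich sequence $J_k\subset J_k^0$ whose ends are marks. Then $b_\infty(0)=b_\infty(1)=0$, which contradicts \eqref{mono}.

Thus $I$ splits into a bounded number of excursions, contact intervals on which $b\geq0$, and contact intervals on which $b\le0$. By \eqref{sys}, on the first kind $(w,y,\dot y)$ solves an analytic differential equation. On the other two kinds, $\dot w=W(w,0,-b(w))$ and $\dot w=W(w,0,0)$, respectively. All these variables stay in fixed compact sets.
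\end{proof}

\section{Structure Theorem for $(P)$}

In this section we deal with the remaining points of the wall and derive the main result. At those points the wall either sweeps the state along whatever the control does, or recedes at least as fast as the state can follow.

\begin{proposition}\label{local}
Every point of $\Sigma$ has a neighbourhood and a tame class of trajectories with the following property: two points of $\Sigma$ in the neighbourhood that are joined by a trajectory are joined by a member of the class.
\end{proposition}

\begin{proof}
We use the coordinates \eqref{chart}, and distinguish cases by the values of $\alpha$ and $\beta$ at the given point. If $\alpha>0$ and $\beta>0$, we use Proposition \ref{count} and add a final arc at rest. If $\alpha<0$, then $\dot y>0$ nearby, and no two distinct points of the wall are joined.
\medskip

\emph{The case $\beta\le0$.} Let $G(t,z)$ be the projection of $F(t,0,z)$ on the $\zeta$-space. Its support function $H(t,0,z,(0,r))$ is analytic for $r\ne0$. The only outer normal direction of $F$ at $v^+$ is $(1,0)$, so $v^+$ projects into the interior of $G$. After a change $z\mapsto z-t\zeta^0$, this projection is $0$ at the given point. Near that point, all elements of $F$ with $\omega\ge0$ are close to $v^+$.

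The lowest element of $F$ over any $\zeta\in G$ has an outer normal with $q\le0$. It is therefore not close to $v^+$, and it has $\omega<0$. Hence every solution of $\dot z\in G(t,z)$ is a trajectory along the wall.

We claim that such solutions join all the pairs in question. Let $(y,z)$ be a trajectory on $[t_0,t_1]$ with $y(t_0)=y(t_1)=0$ and $y\not\equiv0$. Let $m>0$ be the measure of $S=\{t:\dot y>0\}$, so that $y=O(m)$. Let $\Gamma_0(t,z,\cdot)$ be the gauge of $G(t,z)$. For $c$ large and all small $e$,
\begin{equation}\label{gauge}
\Gamma_0(t+e,z,\dot z)\le1+cy+c|e|-\tfrac12{\bf 1}_S\quad\mbox{a.e.}
\end{equation}
For $\lambda\in[0,\frac12]$, solve $\dot e=cy+c|e|-\lambda{\bf 1}_S$ with $e(t_0)=0$. Then $e=O(m)$. For $\lambda=0$ we have $e(t_1)\ge0$. For $\lambda=\frac12$ we have $e(t_1)=-m/2+O(m(t_1-t_0))<0$. Choose $\lambda$ with $e(t_1)=0$. Then $\sigma=t+e$ is a bi-Lipschitz map of $[t_0,t_1]$ onto itself, and by \eqref{gauge} the curve $z\circ\sigma^{-1}$ solves $\dot z\in G(t,z)$. This proves the claim. We conclude by applying Lemma \ref{free} to $G$.
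\medskip

There remain the points with $\alpha=0$. There $\beta>0$, and $\dot\alpha\ne0$ by A3. Near such a point, the elements $(\omega,\zeta)\in F$ with $\omega\le0$ are close to $v^-$. Since $v^-+(\varepsilon,0)\in{\rm int}\,F$ for a small $\varepsilon>0$, convexity gives $(0,\zeta)\in F$. So the trajectories are exactly the solutions of $\dot x\in F$ with $y\ge0$.

Along an extremal of $F$ we have $\dot y=H_q$ and
$$
\ddot y=\mathcal A(t,x,p):=H_{qt}+H_{qx}H_p-H_{qp}H_x .
$$
At $p=(-1,0)$, homogeneity gives $H_q=-\alpha$ and $H_{qp}=0$, so that $\mathcal A=-\dot\alpha$. Near the given point, $H_q\le0$ forces $p/|p|$ to be close to $(-1,0)$. Therefore
\begin{equation}\label{sign}
H_q\le0\quad\Longrightarrow\quad \mathcal A\,\dot\alpha<0 .
\end{equation}

\emph{The case $\alpha=0$, $\dot\alpha>0$.} Ignore the wall and apply Lemma \ref{free} to $F$ with $v^0=v^-$. On the extremal arc, $\ddot y<0$ whenever $\dot y\le0$, by \eqref{sign}. At the corner $\dot y$ does not increase, and on the second arc $\ddot y=-\dot\alpha<0$. So once $\dot y\le0$, it is negative from then on. Since $y$ vanishes at both ends, $y\ge0$ throughout, and the curve is a trajectory.
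\medskip

\emph{The case $\alpha=0$, $\dot\alpha<0$.} Among the trajectories joining the two points, take one that minimizes $\int y\,dt$. Suppose that $y$ has a positive maximum at $\bar t$. Apply Pontryagin's principle near $\bar t$, with the parametrization \eqref{param} and cost multiplier $\lambda_0\geq0$. If $p(\bar t)=0$, then $\lambda_0>0$ and $p(t)=(\lambda_0(t-\bar t),0)+o(t-\bar t)$. Then $\dot y$ is close to $\beta>0$ just after $\bar t$, which is impossible. If $p(\bar t)\neq0$, then $\dot x=H_p$ and $\dot p=-H_x+(\lambda_0,0)$ near $\bar t$. At $\bar t$ we have $H_q=0$, so $\ddot y=\mathcal A+\lambda_0H_{qq}>0$ by \eqref{sign}. This is impossible too. Hence $y\equiv0$.

It remains to study motion along the wall. Choose $z$ so that the $\zeta$-component of $v^-$ vanishes on the wall. Then $\alpha_t<0$. Near $v^-$, the boundary of $F(t,0,z)$ is an analytic graph $\omega=-\alpha+\Phi(t,z,\zeta)$, where $\Phi(t,z,\cdot)$ has a nondegenerate minimum, equal to $0$, at $\zeta=0$. So motion along the wall means that $\dot z$ is small and $\Phi(t,z,\dot z)\le\alpha$.

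Use $s=-\alpha(t,0,z)$ as time. This changes the small velocities by an analytic diffeomorphism that fixes $0$. The constraint becomes $\tilde\Phi(s,z,dz/ds)\le-s$, with $\tilde\Phi$ of the same type as $\Phi$. Put $s=-\theta^2$ with $\theta\le0$, and $dz/ds=-\theta\eta$. We obtain
$$
\frac{dz}{d\theta}=2\theta^2\eta,\qquad \Psi(\theta,z,\eta):=\theta^{-2}\,\tilde\Phi(-\theta^2,z,-\theta\eta)\le1,
$$
with $\eta$ bounded. The function $\Psi$ is analytic across $\theta=0$, where it is a positive definite quadratic form in $\eta$. So the sets $2\theta^2\{\eta:\Psi\le1\}$ are convex, and their support function is analytic for nonzero covectors, also at $\theta=0$. Lemma \ref{free} applies with time $\theta$. Since $t$ is an analytic function of $(\theta,z)$, the resulting class is tame.
\end{proof}

We can now assemble the pieces. The points of $\Sigma$ reachable from $K$ form a compact set. Cover it by finitely many of the neighbourhoods in Proposition \ref{local}. Decrease $\delta$ in Lemma \ref{reduce} so that $a_0'$ and $a_1'$ always lie in a common neighbourhood. Cut any trajectory starting in $K$ into at most $1+T/\delta$ parts of duration at most $\delta$, and replace each part using Lemma \ref{reduce} and Proposition \ref{local}. We conclude that a single tame class of trajectories joins all the pairs in
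$$
\mathcal R=\{(a_0,a_1):\ a_0\in K,\ \mbox{some trajectory joins $a_0$ to $a_1$}\}.
$$

Let $(X,\pi,Q)$ be one of the triples of this class. There are $\varepsilon>0$ and a compact subanalytic neighbourhood $Q'$ of $Q$ such that $\pi$, composed with the flow of $X$, is analytic near $[0,\varepsilon]\times Q'$. Cut the pieces further so that their durations are at most $\varepsilon$. Their number is still bounded, say by $N$. They now belong to a subanalytic family of curves, parametrized by the triple, the initial point and the duration.

Fix a compact subanalytic subset of $\mathcal O$ containing all trajectories from $K$. Over this set the graphs of $F$ and $N_C$ are subanalytic. A member of the family lying in this set, with times in $[0,T]$, is a trajectory exactly when it is the graph of a Lipschitz function for which the differential inclusion fails only on a set with empty interior. Indeed, such an exceptional set is subanalytic, hence finite. This condition can be written with quantifiers over real variables. So the pairs of end points of these trajectories form a subanalytic set, and $\mathcal R$ is obtained from it by at most $N$ compositions and the restriction $a_0\in K$. Thus $\mathcal R$ is subanalytic.

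If $f$ is analytic and $U$ is subanalytic, a subanalytic selection over the whole family provides the controls. A cell decomposition of this selection then bounds the number of times at which a control is not analytic. Finally, an infimum over a subanalytic family is a subanalytic function of the parameters. We have proved the following result.

\begin{theorem}\label{main}
Suppose that A1--A4 hold. Then there is an integer $N$, depending only on the system, $T$ and $K$, for which the following statements are true.
\begin{itemize}
\item[(a)] If a trajectory joins a point of $K$ to another point, then a trajectory made of at most $N$ analytic arcs joins the same two points. If $f$ is analytic and $U$ is subanalytic, its control can be chosen analytic outside at most $N$ instants.
\item[(b)] For every function $\phi$ and every set $C_T$, if $(P)$ has a solution, then it has a solution as in (a).
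\item[(c)] The reachability relation $\mathcal R$ is compact and subanalytic.
\item[(d)] If $\phi$ and $C_T$ are subanalytic, then the value function and the minimum time function,
\begin{align*}
V(t,x)&=\inf\{\phi(x'):\ x'\in C_T,\ ((t,x),(T,x'))\in\mathcal R\},\\
\mathcal T(t,x)&=\inf\{t'-t:\ x'\in C_T,\ ((t,x),(t',x'))\in\mathcal R\},
\end{align*}
are subanalytic on the subsets of $K$ where they are finite. In particular, each of them is analytic on every cell of a finite partition of that subset.
\end{itemize}
\end{theorem}

\section{Examples}

We give two examples. The first applies Theorem \ref{main} to the moving disc of \cite{PFS21}. The second shows that A3 cannot be omitted from part (c).

\begin{example}
Let $C(t)\subset\R^2$ be the disc centred at the origin with radius $\rho(t)=(1-2t)^2+\frac14$. We keep the drift used in \cite{PFS21}, but let the control range over the unit disc:
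$$
\dot x\in(0,-\sigma x_1)+u-N_{C(t)}(x),\qquad |u|\le1 .
$$
Near the wall take $\psi=|x|-\rho(t)$. Then
$$
\alpha=5-8t-\sigma\frac{x_1x_2}{|x|},\qquad \dot\alpha=-8+O(\sigma).
$$
So A1--A4 hold for any $T$, provided that $|\sigma|$ is small enough.

For $\sigma=0$ we have $\beta=8t-3$. A state on the wall is swept along for $t\le3/8$. It can either push or leave for $3/8<t<5/8$, and it is left behind for $t>5/8$. Theorem \ref{main} covers all three phases and the transitions between them.

Part (b) cannot be extended to all solutions. Take $\sigma=0$, $T<3/8$, a single initial state on the wall, $C_T=C(T)$ and $\phi(x)=|x|$. Every trajectory stays on the wall, so every measurable control is optimal.
\end{example}

\begin{example}\label{ex2}
This example is built on a folded node of an implicit differential equation, a singularity whose role in control theory was studied by Davydov \cite{Da94}. We work on a short time interval $[t_0,0]$. Let $C=\{(y,z)\in\R^2:y\ge0\}$ and
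$$
\vartheta=z-\frac{t^2}{32},\qquad \mathcal O=\{|\vartheta|<1\},\qquad f=(1,0)+\sqrt{1+\vartheta}\,u,\qquad |u|\le1 .
$$
Assumptions A1 and A2 hold. We have $\alpha=\sqrt{1+\vartheta}-1$, and $\dot\alpha=-t/32$ where $\alpha=0$. So A3 fails only at the point $t=y=z=0$.

Let $\lambda_1<\lambda_2$ be the roots $(2\mp\sqrt2)/8$ of $\lambda^2=\lambda/2-1/32$. Their ratio $\nu=\lambda_2/\lambda_1=3+2\sqrt2$ is irrational. For small $s>0$ put
$$
t=-(s+s^\nu),\qquad \upsilon=-(\lambda_1s+\lambda_2s^\nu),\qquad z^*=\upsilon^2+\frac{t^2}{32},
$$
and regard $\upsilon$ and $z^*$ as functions of $t\in[t_0,0)$. The operator $\lambda_1s\,d/ds$ maps $t$ to $\upsilon$, maps $\upsilon$ to $\upsilon/2-t/32$, and hence maps $z^*$ to $\upsilon^2$. Therefore $\dot z^*=\upsilon<0$. Also $\dot\upsilon>0$. Since $\vartheta=\upsilon^2$ along $(0,z^*)$, this curve is a trajectory. Let $K$ consist of its initial point. Then A4 holds if $|t_0|$ is small.

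Let $(y,z)$ be any trajectory from $K$, and put $d=z-z^*$. The constraint $(\omega-1)^2+\dot z^2\le1+\vartheta$ gives
$$
2\dot y\ge2\omega\ge\dot z^2-\vartheta=\dot z^2-\upsilon^2-d\ge2\upsilon\dot d-d .
$$
Let $m>0$ solve $\frac{d}{dt}(2m\upsilon)=-m$. Then $\dot m=-m(1+2\dot\upsilon)/(2\upsilon)>0$, and $m\dot y\ge\frac{d}{dt}(m\upsilon d)$. At any time $t<0$ with $y(t)=0$ we obtain
$$
m(t)\upsilon(t)d(t)\le\int_{t_0}^tm\dot y\,dt'=-\int_{t_0}^t\dot m\,y\,dt'\le0,
$$
so that $d(t)\geq0$. Thus $z^*(t)$ is the least $z$ for which $(t,0,z)$ is reachable from $K$.

If $\mathcal R$ were subanalytic, then $z^*$ and $\upsilon=\dot z^*$ would be subanalytic too. But
$$
\upsilon-\lambda_2t=(\lambda_2-\lambda_1)s,\qquad \lambda_1t-\upsilon=(\lambda_2-\lambda_1)s^\nu,
$$
so $s\mapsto s^\nu$ would be subanalytic near $0$, which it is not. Hence $\mathcal R$ is not subanalytic. We do not know whether a bound on the number of arcs survives without A3.
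\end{example}

\end{document}
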